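# A Treewidth Threshold for Bayesian Translations of OWL Ontology without Hidden Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract--** Ding, Peng and Pan translate a probabilistic OWL taxonomy into a Bayesian network (BN) with one binary node per class and observed control nodes that enforce the axioms. This paper determines how far the treewidth of any such translation can be reduced when the priors of the $n$ classes must be met within an error $\varepsilon$. We show that 1) every consistent taxonomy has a translation of treewidth $O(\varepsilon^{-1}\log\log n)$ that obeys all axioms with no control nodes, provided that its arcs may be chosen freely, and 2) for large $n$ and $n^{-0.9}\le\varepsilon\le1/64$, this is optimal up to a constant factor in the worst case. In our hard example, if the treewidth of the class nodes alone is smaller by a constant factor, then the control nodes are all true with probability at most $\exp(-n^{\Omega(1/\log\log n)})$. The upper bound is an existence result. The lower bound needs no complexity assumption, but it excludes hidden nodes.

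**Index Terms--** Bayesian Networks, Control Nodes, Lower Bounds, Ontology, Treewidth.

## I. INTRODUCTION AND MOTIVATION

In a probabilistic ontology, the axioms must hold for every individual, while the attached probabilities are usually estimates. Ding, Peng and Pan [1] place both in one BN. Classes become binary nodes, and logical relations become control nodes. Their algorithm D-IPFP then adjusts the conditional probability tables (CPTs) to fit the probabilities, given the event $CT$ that all control nodes are true.

Every fitting step and every query requires inference given $CT$. Junction tree inference takes time exponential in the treewidth, and rejection sampling takes time proportional to $1/\Pr(CT)$. We ask how much a better translation could reduce these costs, if it may use any arcs, any CPTs and any control nodes.

Published sampling arguments give treewidth $O(\varepsilon^{-2}\log n)$, as explained in Section VI. We show that for prior probabilities the worst-case order is $\varepsilon^{-1}\log\log n$, throughout the range $n^{-0.9}\le\varepsilon\le1/64$. Above a large multiple of this value, control nodes are unnecessary. Below a small multiple, $\Pr(CT)$ can be forced to be superpolynomially small.

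We first fix the background. Throughout, $\log$ and entropy are in base 2, and implied constants are absolute.

### A. Annotated Taxonomies

An individual is described by its membership vector $x\in\{0,1\}^n$. The axioms of a taxonomy define a set $M\subseteq\{0,1\}^n$ of permitted vectors. An annotation attaches prior probabilities to classes; conditional probabilities are treated in Section V. The annotated taxonomy is *consistent* if some distribution on $M$ has these priors.

### B. Bayesian Network and Width

The treewidth of a BN is that of its moral graph. A distribution $Q$ on $\{0,1\}^n$ has *width* at most $k$ if it is proportional to a product of nonnegative functions on the cliques of a graph of treewidth at most $k$. A BN of treewidth $k$ has this property, and keeps it when nodes are observed.

We use the standard directed form of such a distribution [7]. After renumbering the variables,

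$$Q(x)=\prod_{i=1}^n q_i(x_i\mid x_{pa(i)}),\qquad pa(i)\subseteq B_{p(i)},\qquad |B_i|\le k+1. \tag{1}$$

Here $q_i$ is a CPT, $B_i=pa(i)\cup\{i\}$, $B_0=\emptyset$ and $0\le p(i)<i$. To obtain (1), triangulate the graph and number it so that the earlier neighbors $pa(i)$ of each node form a clique. Let $p(i)$ be the last of these neighbors, or $0$ if there is none, and sum out the variables from last to first. Positivity is not needed.

Section II states the results. Section III constructs the hard ontology, and Section IV constructs the matching translation. Section V treats reasoning tasks, and Section VI closes with related work and open questions.

## II. MEASURING A TRANSLATION

**Definition 2.1 (Translation).** A *translation* is a joint distribution of a vector $X\in\{0,1\}^n$ and an event $CT$ of positive probability.

- It is *sound* if $\Pr(X\in M\mid CT)=1$.
- It is *$\varepsilon$-accurate* if $\Pr(X_i=1\mid CT)$ is within $\varepsilon$ of the prior of every annotated class $i$.
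- Its *width* is the width of the distribution of $X$ before conditioning.

The mechanism that produces $CT$ is unrestricted and is not charged to the width.

**Theorem 1 (Lower bound).** *Let $n$ exceed an absolute constant, and let $n^{-0.9}\le\varepsilon\le1/64$. There is a consistent taxonomy on $n$ classes, using only `owl:disjointWith`, `owl:unionOf` and priors, for which every sound $\varepsilon$-accurate translation of width at most $2^{-10}\varepsilon^{-1}\log\log n$ has*

$$\Pr(CT)\le\exp\left(-n^{1/(200\Lambda)}\right),\qquad \Lambda=\min\{\log(1/\varepsilon),\ \log\log n\}.$$

For a signed measure $\sigma$ on $\{0,1\}^n$, write $\|\sigma\|=\max_i|\sum_x\sigma(x)x_i|$.

**Definition 2.2 (Identifying set).** A set $S$ of coordinates *identifies* a measure if any two distinct points of its support differ on $S$.

**Theorem 2 (Upper bound).** *Let $n\ge16$ and $0<\varepsilon\le1$. For every distribution $P$ on $\{0,1\}^n$ there is a distribution $Q$ such that $\operatorname{supp}Q\subseteq\operatorname{supp}P$, $\|Q-P\|\le\varepsilon$, and $Q$ is identified by a set $S$ of $O(\varepsilon^{-1}\log\log n)$ coordinates.*

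This $Q$ is a BN of treewidth at most $|S|$. Take a complete acyclic graph on $S$, and make every other class a deterministic child of $S$. If $P$ witnesses consistency, the network is sound and $\varepsilon$-accurate with no control nodes.

**Corollary 3.** *Let $n,\varepsilon$ be as in Theorem 1. Consider sound $\varepsilon$-accurate BNs made of the $n$ class nodes and any number of observed control nodes. Their least treewidth, in the worst case over consistent taxonomies with priors, is $\Theta(\varepsilon^{-1}\log\log n)$.*

*Proof.* Theorem 2 gives the upper bound. If such a BN has treewidth $k$, its distribution given $CT$ has width at most $k$. That distribution, paired with the sure event, is itself a sound $\varepsilon$-accurate translation, so Theorem 1 applies. □

In particular, junction trees with tables of polynomial size exist for all consistent taxonomies exactly when $\varepsilon=\Omega(\log\log n/\log n)$.

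## III. CONSTRUCTING A HARD ONTOLOGY

### A. Classes and Axioms

Set

$$b=\left\lfloor\frac1{4\varepsilon}\right\rfloor,\quad s=\left\lfloor\log\frac n{2b}\right\rfloor,\quad m=bs,\quad \lambda=\log\min\{b,s\},\quad \beta=\frac1{b\lambda}.$$

For large $n$ we have $b\ge16$, $\ 0.1\log n\le s\le\log n$, and $4\le\lambda\le\Lambda$. Also, $\beta m=s/\lambda$ tends to infinity.

Divide $m$ elements into $b$ blocks of size $s$. Each class is named by a set of elements.

(1) Every nonempty subset of a block names a *local* class. There are at most $n/2$ of these.

(2) The remaining $N\ge n/2$ classes are *scattered*. Their sets are supplied by Lemma 4.

The singleton classes are declared pairwise disjoint, and every other class is declared to be the union of its singletons. Thus $M$ consists of the zero vector and the membership vectors $x^a$ of the elements $a$. The class named by $T$ has prior $|T|/m$. The uniform distribution on the $x^a$ shows consistency.

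Call a set *blind* to a collection of pairs if it contains both or neither of the elements of each pair. Put $\rho=3e^{-\beta m/12}$.

**Lemma 4.** *There is a list of $N$ sets, each of size between $2$ and $2\beta m$, such that at most $2\rho N$ of them are blind to any given collection of at least $m/12$ disjoint pairs.*

*Proof.* Form the sets independently, including each element independently with probability $\beta$. Replace any set of forbidden size by a fixed two-element set. By the Chernoff bounds, a replacement has probability at most $e^{-\beta m/8}+e^{-\beta m/3}$.

Fix a collection of pairs. Before replacement, a set is blind with probability at most $(1-2\beta(1-\beta))^{m/12}\le e^{-\beta m/12}$. After replacement, it is therefore blind with probability at most $\rho$. More than $2\rho N$ sets are blind with probability at most $e^{-\rho N/3}\le\exp(-n^{0.96}/2)$.

There are at most $m^m$ collections, and $m\le n^{0.9}\log n$. A union bound completes the proof. □

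### B. Proof of Theorem 1

Take a sound $\varepsilon$-accurate translation of width $k\le2^{-10}\varepsilon^{-1}\log\log n$. For large $n$, this gives $k\le(b\log s)/64$. Let $Q$ be the distribution of its class variables, written as in (1), and let $\gamma=\Pr(CT)$.

**First, many elements have substantial probability.** In one block, let $F$ be the set of elements $a$ with $\Pr(X=x^a\mid CT)<1/(2m)$. If $F$ is nonempty, it names a class. Accuracy then gives $|F|/(2m)\le\varepsilon$, so $|F|\le s/2$.

Choose $s'=\lceil s/2\rceil$ elements outside $F$ in every block, and let $R$ be the set of all chosen elements. Then $|R|\ge m/2$, and $Q(x^a)\ge\gamma/(2m)$ for $a\in R$.

Draw $a$ uniformly from $R$. Let $Y=x^a$, let $J$ be the block of $a$, and put $h_i=H(Y_i\mid Y_{pa(i)})\in[0,1]$. Cross-entropy is at least entropy, so (1) gives

$$\sum_i h_i\le E[-\log Q(Y)]\le\log(2m/\gamma). \tag{2}$$

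**Second, each class carries little information.** We claim that

$$H(Y_i\mid J)\le8/b. \tag{3}$$

A local class is constant outside one block, so it has $H(Y_i\mid J)\le1/b$.

A scattered class has $\Pr(Y_i=1)\le4\beta$. A bit of mean $z$ has entropy at most $z\log(e/z)$, which increases on $(0,1]$. Hence $H(Y_i)\le4\beta\log(b\lambda)\le8\beta\log b$. Within each block, the mean of $Y_i$ is zero or at least $1/s'$, so also $H(Y_i\mid J)\le4\beta\log(es')\le8\beta\log s$. The smaller of the two bounds is $8\beta\lambda=8/b$.

**Third, the classes fall into few groups of small entropy.** Consider the tree on $\{0,\dots,n\}$ in which node $i\ge1$ has parent $p(i)$ and weight $h_i$.

Choose a deepest node $z$ whose remaining proper descendants weigh at least 1. The subtree of each child of $z$ weighs less than 2. Collect such subtrees until their total weight first reaches 1, and remove them as one group with *anchor* $z$. Repeat while possible. The remaining nonroot nodes form a last group with anchor 0. There are at most $1+\sum_i h_i$ groups, and each weighs less than 3.

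Let $V$ be a group with anchor $z$. Every $i\in V$ has $p(i)\in V\cup\{z\}$, so induction using (1) gives $pa(i)\subseteq V\cup B_z$. By the chain rule, $H(Y_V\mid Y_{B_z})\le\sum_{i\in V}h_i<3$. With (3), this yields, for large $n$,

$$H(Y_V\mid J)\le3+\frac{8(k+1)}b\le\frac72+\frac{\log s}8\le\frac{\log s'}2. \tag{4}$$

**Finally, each group contains few scattered classes.** Call $a\in R$ *isolated* if $x^a$ differs on $V$ from the vectors of all other elements of $R$ in its block. For such an element, the conditional probability of $Y_V=x^a_V$ given its block is $1/s'$. By (4), at most half of $R$ is isolated.

The other elements, at least $m/4$ of them, split into sets of size at least two on which $x^a_V$ is constant. These sets contain at least $m/12$ disjoint pairs, and every class in $V$ is blind to these pairs. By Lemma 4, $V$ contains at most $2\rho N$ scattered classes.

There are therefore at least $1/(2\rho)$ groups. From (2),

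$$\log(2m/\gamma)\ge\tfrac16e^{s/(12\lambda)}-1\ge\tfrac16n^{1/(120\Lambda)}-1.$$

Since $\Lambda\le\log\log n$, the power on the right grows faster than every power of $\log n$. Thus $\gamma\le\exp(-n^{1/(200\Lambda)})$ for large $n$. □

## IV. CONSTRUCTING A NETWORK WITHOUT CONTROL NODES

The construction has three stages. We first find a few coordinates that nearly predict each of the others. We then replace a constant fraction of the distribution by a measure with a small identifying set. Finally, we repeat this on the remainder and merge the pieces. Write $\ell=\log\log n$ and $L=\ln(4n)$.

### A. Cells and Minority Sets

**Definition 4.1 (Minority set).** Let $\mu$ be a distribution and $S$ a set of coordinates. The *cells* are the classes of $\operatorname{supp}\mu$ under agreement on $S$. Coordinate $i$ divides each cell into two parts, one possibly empty. The lighter one is its *minority part*, with ties broken arbitrarily. The *minority set* $D_i$ is the union of these parts. Put $v(\mu,S)=\max_i\mu(D_i)$.

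Points in singleton cells belong to no $D_i$. Within a cell, $x_i$ is constant outside $D_i$. So if two measures $\mu',\mu''$ on $\operatorname{supp}\mu$ have equal cell masses, then

$$\|\mu'-\mu''\|\le\max_i\big(\mu'(D_i)+\mu''(D_i)\big). \tag{5}$$

**Lemma 5.** *Let $u>0$ and $K\ge1$. Suppose that every point in a nonsingleton cell has mass at least $u/K$. Then adding at most $(2+\log K)/u$ coordinates to $S$ achieves $v(\mu,S)\le u$.*

*Proof.* While some $i$ has $\mu(D_i)>u$, add it to $S$. Call the step *large* if one of its minority parts has mass above $u$.

The cells of mass above $u$ that ever occur form a forest under inclusion, with at most $1/u$ leaves. Each large step gives a different member of this forest two children. So there are at most $1/u$ large steps.

In any other step, each point of $D_i$ enters a cell whose mass is at most $u$ and at most half that of its previous cell. This can happen to a point at most $1+\log K$ times. Each such step affects mass above $u$, so there are at most $(1+\log K)/u$ of them. □

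**Lemma 6.** *For every distribution $P$ and $0<u\le1/2$, there are a distribution $\mu$ supported in $\operatorname{supp}P$ and a set $S$ of size $O(\ell/u)$ such that $\|\mu-P\|\le u$, $\ v(\mu,S)\le u$, and every point in a nonsingleton cell has mass at least $u/(64L)$.*

*Proof.* Start with $\mu=P$, $S=\emptyset$, and the least $j$ with $2^ju\ge1$. We decrease $j$ to zero while maintaining $v(\mu,S)\le2^ju$.

At stage $j\ge1$, put $t=4\cdot8^jL/u$. In each cell $c$, draw $t_c=\lceil t\mu(c)\rceil$ independent points from $\mu(\cdot\mid c)$, and give each draw mass $\mu(c)/t_c$. The change in a coordinate mean is a sum of independent centered terms, each bounded by $1/t$, with total variance at most $2^ju/t$. By Bernstein's inequality, its absolute value exceeds $2^{-j}u$ with probability at most

$$2\exp\left(-\frac{t(2^{-j}u)^2}{4\cdot2^ju}\right)=\frac1{2n}.$$

Replace $\mu$ by an outcome in which this happens for no coordinate.

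A cell that still has two points had $t\mu(c)>1$, so its points have mass at least $1/(2t)$. Apply Lemma 5 with threshold $2^{j-1}u$ and $K=4\cdot16^jL$. It restores the invariant using $O((j+\ell)/(2^ju))$ coordinates. Summing over $j$ bounds the size of $S$ and the error. The last stage has $2t=64L/u$. □

### B. Choosing the Sampling Rates

The main step samples each point at its own rate. The rates are chosen by a fixed-point argument. They are high enough to control the error, and low enough that the coordinates which cover a sample also distinguish its points.

**Lemma 7.** *Let $\alpha=2^{-14}$. For every distribution $P$ and $0<\theta\le1$, there are distributions $\nu,P'$ supported in $\operatorname{supp}P$ such that*

$$\|P-\alpha\nu-(1-\alpha)P'\|\le5\theta$$

*and $\nu$ is identified by $O(\ell/\theta)$ coordinates.*

*Proof.* Put $\delta=10^{-6}$, and take $\mu,S$ from Lemma 6 with $u=\delta\theta$. The cells and the sets $D_i$ refer to this pair throughout. Let $c(x)$ be the cell of $x$.

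For a distribution $\pi$ on coordinates, write $\pi(x)=\pi\{i:x\in D_i\}$. Since $\mu(D_i)\le\delta\theta$, every $\pi$ satisfies

$$\sum_x\mu(x)\pi(x)\le\delta\theta. \tag{6}$$

**Step 1: the fixed point.** Consider rates $r_x\in[\mu(x)/\mu(c(x)),\,1]$ for $x\in\operatorname{supp}\mu$. Put $w_x=\mu(x)/r_x$, so that $\mu(x)\le w_x\le\mu(c(x))$. Write $w(T)=\sum_{x\in T}w_x$. Let the random set $U$ contain each $x$ independently with probability $r_x$.

For every possible $U$, let $\pi_U$ maximize

$$\sum_{x\in U}w_x\ln(\theta+\pi(x)),$$

and put $f_x(U)=\theta/(\theta+\pi_U(x))$ for $x\in U$. The derivative at $\pi_U$ toward the point mass on $i$ is nonpositive. This gives

$$\sum_{x\in U\cap D_i}w_xf_x(U)\le\theta\,w(U)\quad\text{for every }i. \tag{7}$$

By strict concavity, the values $\pi_U(x)$ for $x\in U$ are unique. By uniqueness and compactness, they depend continuously on the rates. Hence $g_x=E[f_x(U)\mid x\in U]$ is continuous in the rates.

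Map each $r_x$ to $r_x+\frac12-g_x$, truncated to its interval. Brouwer's theorem gives a fixed point, at which

$$g_x<\tfrac12\ \Rightarrow\ r_x=1,\qquad g_x>\tfrac12\ \Rightarrow\ w_x=\mu(c(x)). \tag{8}$$

Fix these rates and one maximizer $\pi_U$ for each $U$. Let $A=\{x:g_x=\frac12\}$ and $W=\{x:g_x>\frac12\}$. Any other point is always in $U$, and has $\frac12<1-g_x\le E[\pi_U(x)]/\theta$. By (6), $\mu(A\cup W)\ge1-2\delta$.

**Step 2: a good sample.** Put $\eta=1/20$. Form $U'$ from $U$ by treating the points independently. With probability $\eta$ a point's membership is *kept*, and otherwise it is *redrawn* at its rate. For $x\in U$, define

$$\varphi_x(U)=\Pr\big(\pi_{U'}(x)\ge\theta/3\ \big|\ U,\ x\text{ kept}\big),$$

$$\psi_x(U)=\Pr\big(\pi_{U'}(x)>\theta/6\ \big|\ U,\ x\text{ redrawn}\big).$$

Let $G$ consist of the points $x\in U\cap(A\cup W)$ that satisfy:

(a) $f_x(U)\ge1/4$;

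(b) $w(U\setminus\{x\})\le50$ and $w((U\cap c(x))\setminus\{x\})\le50\mu(c(x))$;

(c) $\varphi_x(U)\ge1/6$, if $x\in A$;

(d) $\psi_x(U)\le\eta^2$.

We estimate these events for $x\in A\cup W$, conditionally on $x\in U$. Since $g_x\ge1/2$ and $f_x\le1$, condition (a) holds with probability at least $1/3$. By Markov's inequality, (b) fails with probability at most $2/50$.

For $x\in A$, the variable $1-f_x$ has mean $1/2$. It is therefore at least $1/4$ with probability at least $1/3$, and this is the event $\pi_U(x)\ge\theta/3$. The function $\varphi_x$ is the noise operator with parameter $\eta$, on the points other than $x$, applied to the indicator of this event. On a product space, this operator multiplies orthogonal components of degree $j$ by $\eta^j$ [8, Ch. 8]. So $\varphi_x$ has mean at least $1/3$ and variance at most $\eta^2/4$. By Chebyshev's inequality, (c) fails with probability at most $9\eta^2$.

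When $x$ is redrawn, $U'$ has the unconditional law of $U$, even given $x\in U$. Thus

$$E[\psi_x\mid x\in U]=\Pr(\pi_U(x)>\theta/6)\le6E[\pi_U(x)]/\theta.$$

By (6) and Markov's inequality, the failure probabilities of (d), weighted by $\mu$, sum to at most $6\delta/\eta^2$.

Since $r_xw_x=\mu(x)$, these estimates give

$$E[w(G)]\ge(1-2\delta)\left(\frac13-\frac2{50}-\frac9{400}\right)-2400\delta>\frac14.$$

Fix $U$ with $w(G)\ge1/4$. Then $G$ is nonempty, so (b) gives $w(U)\le51$. From (a), (b) and (7), for all cells $c$ and coordinates $i$,

$$w(G\cap c)\le51\mu(c),\qquad w(G\cap D_i)\le204\theta. \tag{9}$$

**Step 3: distinguishing the sample.** Let $\Pi=E[\pi_{U'}\mid U]$, a distribution on coordinates. Take $x\in G\cap A$ and $y\in G\setminus\{x\}$.

By (c), with probability at least $\eta/6$ the point $x$ is kept and $\pi_{U'}(x)\ge\theta/3$. Both points are kept with probability $\eta^2$. By (d), with probability at most $\eta^2$ the point $y$ is redrawn and $\pi_{U'}(y)>\theta/6$. Hence $\pi_{U'}(x)-\pi_{U'}(y)\ge\theta/6$ with probability at least $\eta/6-2\eta^2=1/300$. It follows that

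$$\Pi\{i:x\in D_i,\ y\notin D_i\}\ge\theta/1800. \tag{10}$$

Condition (c) also gives $\Pi(x)\ge\theta/1800$.

Every point of a minority set has $w_x\ge\mu(x)\ge\delta\theta/(64L)$. By (9), $|G\cap D_i|\le K$, where $K=204\cdot64L/\delta$. Draw two batches of $\lceil1800\,\theta^{-1}\ln(4K)\rceil=O(\ell/\theta)$ coordinates, all independently from $\Pi$.

Fix $x\in G\cap A$. With probability at least $3/4$, the first batch contains an $i$ with $x\in D_i$. In that case at most $K$ points of $G$ agree with $x$ on $S\cup\{i\}$. Within a cell, $x\in D_j$ and $y\notin D_j$ imply $x_j\ne y_j$. So by (10), the second batch fails to distinguish $x$ from some other such point with probability at most $1/4$.

We can therefore add coordinates to $S$ so that points carrying at least half of $w(G\cap A)$ are each distinguished from all the rest of $G$. Let $G'$ contain these points, together with one point of $G\cap W$ from each original cell that has one. The enlarged set distinguishes all points of $G'$.

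By (8) and (9), each cell contains at most 51 points of $G\cap W$, all of equal weight. Thus $w(G')\ge w(G)/51\ge1/204$.

**Step 4: the remainder.** Let $\nu$ be $w$ restricted to $G'$ and normalized. Since $\alpha/w(G')\le1/51$, (9) gives $\alpha\nu(c)\le\mu(c)$ and $\alpha\nu(D_i)\le4\theta$.

Scale $\mu$ within each cell $c$ to mass $\alpha\nu(c)$, obtaining a measure $\mu'\le\mu$. By (5), $\|\mu'-\alpha\nu\|\le(4+\delta)\theta$. Put $P'=(\mu-\mu')/(1-\alpha)$. The total error is at most $(4+2\delta)\theta\le5\theta$. □

### C. Proof of Theorem 2

Fix $0<\theta<1$. Put $q=1-\alpha$ and $\theta_j=\theta q^{-j/2}$, and let $t$ be least with $q^t\le\theta$. For $j<t$ we have $\theta_j<1$.

Starting from $P_0=P$, apply Lemma 7 to $P_j$ with parameter $\theta_j$, obtaining $\nu_j$ and $P_{j+1}$. Replace the last remainder $P_t$ by $\nu_0$. Then

$$\Big\|P-q^t\nu_0-\sum_{j<t}\alpha q^j\nu_j\Big\|\le\theta+5\sum_{j<t}q^j\theta_j=O(\theta). \tag{11}$$

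We merge these pieces in order, beginning with $\sigma=(\alpha+q^t)\nu_0$. Suppose that $S$ identifies the current measure $\sigma$. Add to $S$ the identifying set of the next piece $\nu_j$.

Call $(x,y)$ a *collision* if $x\in\operatorname{supp}\nu_j$ and $y\in\operatorname{supp}\sigma$ are distinct and agree on $S$. Each point is in at most one collision. Give the collision weight $\nu_j(x)$. While some coordinate distinguishes collisions of total weight above $\theta_j$, add it to $S$. This happens at most $1/\theta_j$ times.

Now add $\alpha q^j\nu_j$ to $\sigma$, and in each remaining collision move the mass of $x$ to $y$. The result is identified by $S$. The move changes each coordinate mean by at most $\alpha q^j\theta_j$.

Let $Q$ be the final distribution. It is supported in $\operatorname{supp}P$. The merging errors sum to $O(\theta)$, so (11) gives $\|Q-P\|=O(\theta)$. Also,

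$$|S|=\sum_{j<t}O(\ell/\theta_j)=O(\ell/\theta).$$

Taking $\theta$ to be a small constant multiple of $\varepsilon$ proves the theorem. □

## V. REASONING

Theorem 2 also covers the conditional annotations and queries of [1], provided that they are short and their denominators are not small.

Let $P$ be a distribution on $M$ that satisfies the annotations, and let $d\ge2$ and $0<\tau\le1$. Apply Theorem 2, with error $\tau\varepsilon/3$, to the vector of truth values of all conjunctions of at most $d$ class literals. There are at most $(2n+1)^d$ of these. The classes occurring in the identifying conjunctions identify the resulting distribution $Q$. We obtain a sound BN without control nodes, of treewidth

$$O\left(\frac{d\log(d\log n)}{\tau\varepsilon}\right). \tag{12}$$

### A. Concept Overlapping

If $0\le y'\le z'$ and $z,z'>0$, then

$$\left|\frac{y'}{z'}-\frac yz\right|\le\frac{|y'-y|+|z'-z|}z. \tag{13}$$

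Let $C$ be a class, and let $e$ be a conjunction of at most $d-1$ literals with $P(e)\ge\tau$. By (13), $|Q(C\mid e)-P(C\mid e)|\le\varepsilon$. This includes conditional annotations of the same form.

### B. Concept Subsumption

The similarity used in [1] is $P(e\cap C)/P(e\cup C)$. For a conjunction $e$ of at most $d-1$ literals, its denominator $P(C)+P(e\cap\neg C)$ changes by at most $2\tau\varepsilon/3$. By (13), the similarity is preserved within $\varepsilon$ whenever $P(e\cup C)\ge\tau$. If $P(e)\ge\tau$, the most similar class under $Q$ is therefore within $2\varepsilon$ of optimal under $P$.

### C. Concept Satisfiability

Soundness shows that $Q(e)>0$ implies that $e$ is satisfiable. No translation of small treewidth can guarantee the converse.

Take $n$ pairwise disjoint classes, and let $x^i$ be the vector belonging only to class $i$. Suppose that $Q$ is supported in $M$ and that no factor of $Q$ contains both $i$ and $j$. Then

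$$Q(x^i)Q(x^j)=Q(0)Q(x^i+x^j)=0.$$

Giving every class positive probability therefore requires width $n-1$.

## VI. CONCLUSION, RELATED WORK AND DISCUSSION

For priors, large $n$ and $n^{-0.9}\le\varepsilon\le1/64$, the worst-case treewidth of a translation with one node per class and observed control nodes is $\Theta(\varepsilon^{-1}\log\log n)$. Leaving the control nodes out of the treewidth does not lower this order unless $\Pr(CT)$ is allowed to be superpolynomially small.

The translation problem comes from Ding and Peng [2], and the control nodes from Ding, Peng and Pan [1]. Peng and Ding [3] extend the fitting method to general constraints on a fixed graph. Our lower bound concerns the resulting network, so it applies regardless of the fitting algorithm.

The closest published upper bound that we know follows from the sampling lemma of Althöfer [4] and of Lipton and Young [5]. A sample of $O(\varepsilon^{-2}\log n)$ points preserves all priors. By Bondy's theorem [6], $t$ distinct vectors can be distinguished by $t-1$ coordinates. Theorem 2 improves the resulting treewidth exponentially in its dependence on $n$ and quadratically in its dependence on $1/\varepsilon$.

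Srebro [9] and Beygelzimer and Rish [10] study approximation at bounded treewidth in Kullback-Leibler divergence, where the entropy decomposition behind (2) is standard. Their target is one given distribution, whereas Theorem 1 must exclude every distribution that approximately fits the ontology. Chandrasekaran, Srebro and Harsha [11] give complexity-theoretic evidence that treewidth governs the worst-case cost of inference.

Several ideas in Section IV have precedents. Conditioning on a few informative variables is used in correlation rounding [12]. Sampling rates defined by a fixed point are analogous to Lewis weights [13]. The logarithmic objective and its optimality condition (7) are those of proportional fairness [14].

Three questions remain.

(1) *Computation.* Theorem 2 uses Brouwer's theorem and has large constants. Given samples from $P$, can the same treewidth be attained in polynomial time?

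(2) *Structure.* The arcs of our network need not follow the subclass hierarchy. What is the optimal treewidth if they must respect its order?

(3) *Hidden nodes.* Their exclusion matters, since one hidden variable indexing the sample of [4], [5] gives a sound network with $O(\varepsilon^{-2}\log n)$ hidden states. How does treewidth trade off against a smaller number of hidden states?
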